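# The exponential statistical manifold: overlapping marginals, decomposability and the range of the mixed parametrization

Claude

*Autonomous unpublished manuscript*

Let $p$ be the uniform density on $[0,1]^d$ and let $\mathscr E_p$ be its maximal exponential model. Each hierarchical family $\Delta$ of sets of variables defines a mixed parametrization in the sense of Pistone and Rogantin, in which a density is described by its $\Delta$-marginals and by its remaining interactions. On a finite sample space these two parameters can always be assigned independently. We prove that they can be assigned independently on $\mathscr E_p$ if and only if $\Delta$ is decomposable. For parameters taken from densities near $p$, the exact condition is that the link of every vertex of $\Delta$ be decomposable. Bounded data are no remedy in general. For every $\gamma>1$ and all large $d$ we construct densities, bounded away from $0$ and $\infty$ and arbitrarily near $p$ in the exponential topology, whose fit $\hat q$ without $d$-factor interaction satisfies $\log\hat q<-t$ on a set of measure at least $\exp\{-(\log t)^\gamma\}$ for all large $t$. The construction uses dense sets of integers without arithmetic progressions.

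*Keywords:* decomposability; exponential statistical manifolds; Fréchet classes; maximum entropy; mixed parametrization; Orlicz spaces; progression-free sets

## 1. Introduction

This paper concerns the mixed parametrization of the exponential statistical manifold of Pistone and Sempi (1995). For the manifold we refer also to Cena and Pistone (2007), and for exponential and log-linear models to Barndorff-Nielsen (1978) and Lauritzen (1996).

The mixed parametrization of a regular exponential family has three classical properties: it is one to one, its two components are orthogonal, and they are *variation independent*. For contingency tables, the last property says that the marginals of one positive table can be combined with the higher interactions of any other (Birch 1963; Barndorff-Nielsen 1978). Pistone and Rogantin (1999, Theorem 32) extended the first two properties to every splitting of the model space $B_p$. In their Proposition 37 they used this to parametrize a bivariate Fréchet class, near the product density, by the interaction term. They did not determine the range of these parametrizations. We ask how far the third property extends for the splittings given by an arbitrary family of marginals.

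Much is known when the marginals do not overlap, because the problem is then Schrödinger's system. General existence results are due to Csiszár (1975) and Rüschendorf and Thomsen (1993). Carlier and Laborde (2020) proved well-posedness in $L^\infty$ for any number of disjoint marginals. For two marginals and continuous costs, Clason *et al*. (2021) worked in Orlicz spaces, and Nutz and Wiesel (2023) proved stability under exponential integrability.

For overlapping marginals, the closest work is that of Gladkov *et al*. (2022) on the corresponding linear transport problem. They obtained integrable dual solutions when the marginals come from a density bounded away from $0$ and $\infty$, an example of non-existence without that assumption, and bounded dual solutions for three pairwise product marginals and a bounded continuous cost. In log-density analysis of variance (Stone 1994) the fitted density is the target of estimation, and its regularity is a hypothesis. Decomposability is known to govern the compatibility of marginals (Vorob'ev 1962; Bergsma and Rudas 2002). That obstruction plays no part here, since our marginals always come from a joint density.

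Section 2 fixes the framework. Section 3 proves that variation independence holds on the whole maximal exponential model exactly for decomposable families (Theorem 7). Section 4 proves that it holds near the product density exactly when all vertex links are decomposable (Theorem 8). Section 5 shows that, with enough variables, the fit of a bounded density can have a logarithm with almost polynomial tails (Theorem 10). No smoothness is required of the densities.

## 2. Hierarchical splittings

### 2.1. Functional framework

Let $\mu$ be Lebesgue measure on $X=[0,1]^d$ and let $p\equiv1$. Every product of $d$ atomless standard probability spaces is isomorphic to this one, factor by factor. We write $\mathrm E_\pi$ and $\mathrm P_\pi$ for expectation and probability under a density $\pi$, and we put $\mathrm E=\mathrm E_p$ and $K(\pi,\sigma)=\mathrm E_\pi[\log(\pi/\sigma)]$.

The Cramér class $L^{\phi_1}(p)$ has the norm $\|u\|_p=\inf\{a>0:\mathrm E[\cosh(u/a)]\le2\}$, and $B_p$ is its subspace of centred variables. The maximal exponential model $\mathscr E_p$ consists of the densities $e^{u-K_p(u)}$, where $K_p(u)=\log\mathrm E[e^u]$ and $u\in B_p$ is interior to the domain of $K_p$. This domain is convex and has $0$ as an interior point, so

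$$q\in\mathscr E_p\iff \mathrm E[q^{1+\theta}]+\mathrm E[q^{-\theta}]<\infty\ \text{ for some }\theta\in(0,1].\tag{1}$$

For such a $q$, Hölder's inequality gives $L^{\phi_1}(q)=L^{\phi_1}(p)$ and

$$\mu(A)\le C\,\mathrm P_q(A)^{\theta/(1+\theta)}\quad\text{for all events }A.\tag{2}$$

The sets $\{q:\|\log q\|_p<\epsilon\}$ form a base of neighbourhoods of $p$ in the manifold.

### 2.2. Mixed parameters and fitted densities

A *hierarchical family* $\Delta$ is a non-empty family of subsets of $\{1,\dots,d\}$, called *faces*, which is closed under taking subsets. It need not cover all the variables. For integrable $f$ put

$$f_F=\mathrm E[f\mid x_F],\qquad D_Ff=\sum_{G\subset F}(-1)^{|F\setminus G|}f_G,\qquad \Pi f=\sum_{F\in\Delta}D_Ff.$$

The $D_Ff$ are the components of Hoeffding (1948). The projection $\Pi$ is a signed sum of at most $3^d$ conditional expectations given faces, and $(\Pi f)_F=f_F$ for $F\in\Delta$. Its range $V$ consists of the sums of integrable functions of $x_F$, $F\in\Delta$.

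Thus $\Pi B_p$ and $(I-\Pi)B_p$ split $B_p$. In the corresponding mixed parametrization $(\eta_1,u_2)$, the mean parameter $\eta_1(q)$ is identified with the marginals $(q_F)_{F\in\Delta}$, and $u_2(q)=(I-\Pi)\log q$. Both are defined on all of $\mathscr E_p$. Proposition 37 of Pistone and Rogantin (1999) treats the case $d=2$ with maximal faces $\{1\}$ and $\{2\}$.

**Definition 1 (Variation independence).** *The mixed parametrization is* variation independent on $\mathscr W\subset\mathscr E_p$ *if for all $q,r\in\mathscr W$ there is $\hat q\in\mathscr E_p$ with $\eta_1(\hat q)=\eta_1(q)$ and $u_2(\hat q)=u_2(r)$.*

We also need solutions which may lie outside $\mathscr E_p$.

**Definition 2 (Fit).** *Let $q$ be a positive density and $c$ a random variable. A* fit *of $(q,c)$ is a density $\hat q=e^{c+v}$ with the same $\Delta$-marginals as $q$, where $v$ is a sum of $(q\cdot\mu)$-integrable functions of $x_F$, $F\in\Delta$.*

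The density $\hat q$ of Definition 1 is a fit of $(q,\log r)$. A fit of $(q,0)$ has maximum entropy in the Fréchet class of $q$, that is among the densities with the same $\Delta$-marginals.

A *table* is a function which is constant on the cells of a finite product partition. If $q$ and $c$ are tables, then $w\mapsto\mathrm E[e^{c+w}-qw]$ is strictly convex and coercive on the tables $w\in V$ with the same partition. Its minimizer $v$ gives a fit and depends continuously on $(q,c)$.

**Proposition 3 (Uniqueness and approximation).**

(a) *A pair $(q,c)$ has at most one fit.*

(b) *Let $q,r\in\mathscr E_p$ and $c=\log r$. Let $q^n,c^n$ be the conditional expectations of $q,c$ given the dyadic partition $\mathscr D_n$, and let $e^{c^n+v^n}$ be the fit of $(q^n,c^n)$. If $\|v^n\|_p\le a$ for all $n$, then $(q,c)$ has a fit $e^{c+v}\in\mathscr E_p$, and $\|v\|_p\le a$.*

*Proof.* (a) For two fits $\hat q,\hat q'$, the variable $\log\hat q-\log\hat q'$ has the same finite expectation under both. Hence $\mathrm E[(\hat q-\hat q')(\log\hat q-\log\hat q')]=0$, and $\hat q=\hat q'$.

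(b) Let $\theta$ satisfy (1) for $q$ and $r$. A subsequence of $(v^n)$ converges weakly in $L^{1+1/\theta}$ to some $v\in V$ with $\|v\|_p\le a$. Put $J(w)=\mathrm E[e^{c+w}-qw]$, and define $J_n$ with $c^n$ in place of $c$. For $w\in V\cap L^{\phi_1}(p)$, weak lower semicontinuity, the minimality of $v^n$ and Jensen's inequality give

$$J(v)\le\liminf J_n(v^n)\le\liminf J_n(\mathrm E[w\mid\mathscr D_n])\le J(w).$$

In particular $J(v)$ is finite. Differentiation at $v$ along bounded functions of $x_F$ shows that $\hat q=e^{c+v}$ has the $\Delta$-marginals of $q$.

Since $\log\hat q\in L^{\phi_1}(p)$, some negative power of $\hat q$ is integrable. Each $D_Fv$ has exponential tails under $q$, hence under $\hat q$, and therefore so has $v$. Moreover

$$\mathrm P_{\hat q}(c>t)\le\mathrm P_{\hat q}(v>\theta t/2)+e^{-\theta t/2}\,\mathrm E[r^{1+\theta}].$$

So $\log\hat q$ has an exponential upper tail under $\hat q$, and (1) applies. □

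### 2.3. Decomposable families

**Definition 4 (Decomposability, link).** *The family $\Delta$ is* decomposable *if it consists of the complete vertex sets of a chordal graph on a subset of $\{1,\dots,d\}$. The* link *of $S\in\Delta$ is the family $\{G:G\cap S=\emptyset,\ G\cup S\in\Delta\}$. A* vertex *is a face with one element.*

We use the following standard facts (Lauritzen 1996, Chapters 2 and 4). The maximal faces of a decomposable family can be ordered as $F_1,\dots,F_J$ so that, with $W_j=F_1\cup\dots\cup F_j$, each set $S_j=F_j\cap W_{j-1}$, $j\ge2$, lies in an earlier maximal face. We fix one such face and call it the *parent* of $F_j$. For a density $\pi$, the Markov combination

$$M(\pi)=\pi_{F_1}\prod_{j\ge2}\frac{\pi_{F_j}}{\pi_{S_j}}\qquad(0/0=0)$$

is a density with the same $\Delta$-marginals. If $g$ is a positive table with $\log g\in V$, normalized or not, then $M(g)=g$.

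Links in a decomposable family are decomposable, because induced subgraphs of chordal graphs are chordal.

An *obstruction* on a set $W$ of at least three variables is either the family of all proper subsets of $W$, or the family generated by the edges of a cycle through $W$. Every non-decomposable family restricts to an obstruction on some $W$. Indeed, in the graph formed by its vertices and two-element faces, we may take a minimal complete set which is not a face, or else a chordless cycle.

## 3. Variation independence on the maximal exponential model

### 3.1. An estimate for decomposable tables

For $\tau>0$ put $\Lambda_\tau(f)=\tau\log\mathrm E[e^{|f|/\tau}]$. The bound $\Lambda_\tau(f)\le b$ implies $\mu(|f|>b+\tau t)\le e^{-t}$. The next estimate is linear in both $b$ and $\tau$, and Section 4 depends on this.

**Proposition 5.** *Let $\Delta$ be decomposable and let $\hat q=e^{c+v}$ be the fit of a pair of tables $(q,c)$. Let $0<\theta\le1$, $0<\tau\le1/\theta$ and $b\ge1$. Assume that $f=c$ and $f=\log q$ both satisfy*

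$$\Lambda_\tau(f)\le b,\qquad \mathrm E[e^{(1+\theta)f}]\le e^{2b}.\tag{3}$$

*Then $\Lambda_{C\tau}(v)\le Cb$, where $C\ge1$ depends only on $d$ and $\theta$.*

*Proof.* All constants below depend only on $d$ and $\theta$. Call $f$ *moderate* under $\pi$ if
$$\mathrm P_\pi\{f>C(b+t)\}\le Ce^{-t}\quad(t\ge0),$$
and *small* under $\pi$ if
$$\mathrm P_\pi\{|f|>C(b+\tau t)\}\le Ce^{-t}\quad(t\ge0).$$
The first notion is one-sided. Both are preserved by sums, and small variables are moderate. Since $b/\tau\ge\theta$, smallness is equivalent to $\mathrm E_\pi[e^{|f|/(C\tau)}]\le e^{b/\tau}$ for some $C$. We must therefore show that $v$ is small under $p$.

For positive densities $\pi,\sigma$ we have two rules.

(i) By Markov's inequality, $\log(\sigma/\pi)$ is moderate under $\pi$.

(ii) If $\log(\pi/\sigma)$ is moderate under $\pi$, then a variable which is moderate, or small, under $\sigma$ is so under $\pi$. This follows from $\mathrm P_\pi(A)\le Ce^{-t}+e^{C(b+t)}\mathrm P_\sigma(A)$ and $\tau b\le b/\theta$.

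Call $\pi$ *tame* if $\log\pi$ is moderate under $\pi$. In that case $\log\pi_G=\log\pi+\log(\pi_G/\pi)$ and $-\log\pi_G$ are moderate under $\pi$ for every $G$, by (i). By (3), $q$ is tame, and $c$ and $\log q$ are small under $p$.

*Step 1: $\hat q$ is tame.* Let $A$ be a union of cells with $a=\mathrm P_{\hat q}(A)>0$. Put $\pi=\hat q1_A/a$ and $\sigma=M(\pi)$. For $F\in\Delta$ we have $\pi_F\le q_F/a$, and $\log q_F$ is moderate under $\hat q$. Integrating its tail gives

$$K(\pi_F,p)\le\log(1/a)+\mathrm E_{\hat q}[\log q_F\mid A]\le C\{b+\log(1/a)\}.$$

A bound of the same form holds for $K(\sigma,p)\le\sum_jK(\pi_{F_j},p)$. As $\pi$ and $\sigma$ have the same $\Delta$-marginals, the entropy inequality $\mathrm E_\sigma[f]\le K(\sigma,p)+\log\mathrm E[e^f]$ yields

$$\mathrm E_\pi[v]=\mathrm E_\sigma[\log\hat q]-\mathrm E_\sigma[c]\le(1+\tau)K(\sigma,p)+b\le C\{b+\log(1/a)\}.$$

Taking $A=\{v>C(b+t)\}$ with this last constant, we find $\mathrm P_{\hat q}(A)\le e^{-t}$. Then, by (3),

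$$\mathrm P_{\hat q}(c>s)\le e^{-t}+e^{C(b+t)+2b-\theta s}.$$

So $v$ and $c$ are moderate under $\hat q$, and $\hat q$ is tame. By (ii) there is $C_1\ge1$ with $\mathrm E_{\hat q}[e^{|c|/(C_1\tau)}]\le e^{b/\tau}$.

*Step 2: the case $C_1\tau\le1$.* Put $g=e^v$. For $G\in\Delta$ we have $g_G/q_G=\mathrm E_{\hat q}[e^{-c}\mid x_G]$. As in Pistone and Rogantin (1999, Proposition 33), we apply Jensen's inequality to $s\mapsto s^\alpha+s^{-\alpha}$, here with $\alpha=1/(C_1\tau)\ge1$. It shows that $\log(g_G/q_G)$ is small under $\hat q$. Being a function of $x_G$, this variable is small under $q$, and hence under $p$ by (ii). The same use of Jensen's inequality shows that $\log q_G$ is small under $p$. Since $g=M(g)$, the variable $v$ is a signed sum of terms $\log g_G$, and so it is small under $p$.

*Step 3: the case $C_1\tau>1$.* It now suffices to show that $v$ and $-v$ are moderate under $p$. By (i), $v=\log\hat q-c$ is moderate under $p$, and hence under every tame density. To treat $-v$, put

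$$\pi_j=\hat q_{W_j}\prod_{k>j}\frac{q_{F_k}}{q_{S_k}},\qquad 1\le j\le J.$$

This density has the same marginals as $\hat q$ on $W_j$ and on every face, so it is tame. The variable $-v=c-\log\hat q$ is moderate under $\hat q$, hence under $\pi_J$.

We pass from $\pi_j$ to $\pi_{j-1}$ by conditionally independent copies, a device familiar from entropy inequalities for graph homomorphisms (Szegedy 2015). Let $U$ be the union of the sets $F_k\setminus S_k$, where $F_k$ ranges over $F_j$ and its descendants. Every maximal face is contained in $U\cup S_j$ or disjoint from $U$, and integration of the successive factors gives

$$\pi_{j-1}=(\pi_j)_{U^c}\,(\pi_j)_{U\cup S_j}/q_{S_j}.$$

Let $x,x'$ have law $\pi_j$, agree on $S_j$, and be conditionally independent given those coordinates. Exchanging their $U$-coordinates produces $y,y'$, each of law $\pi_{j-1}$, with

$$-v(y)=v(y')-v(x)-v(x').$$

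Hence $-v$ is moderate under $\pi_{j-1}$ if it is so under $\pi_j$. By induction it is moderate under $\pi_1=M(q)$.

Finally, under $p$, the variables $\log q_{S_j}$ are moderate by (i), and the variables $-\log q_{F_j}$ are moderate by (3) and Jensen's inequality. So $-\log M(q)$ is moderate under $p$, and (ii) completes the proof. □

### 3.2. Non-decomposable tables

For an obstruction, no estimate of this kind is uniform in the number of cells. The mechanism is the addition of log-odds along a chain of paired comparisons.

**Proposition 6.** *Let $\Delta$ be an obstruction on $k$ variables and let $n\ge1$. There are a product $T$ of $k$ finite sets, a non-empty set $Z\subset T$ and a number $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\rho$ be a positive probability vector on $T$ whose logarithm is a sum of functions of the faces. If all the $\Delta$-marginal probabilities of $\rho$ are within $\delta$ of those of the uniform law $\zeta$ on $Z$, then $\min\rho\le\delta^n$.*

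*Proof.* Let two variables $y,z$ take values in $\{0,\dots,n+1\}$, and let the others form $x\in\{0,1\}^{k-2}$. For the cycle $y,x_1,\dots,x_{k-2},z$, put $\Xi_0=\{(0,\dots,0)\}$, $\Xi_1=\{(1,\dots,1)\}$ and

$$\psi=(y-z)^+-x_1y+x_{k-2}z+(n+2)\sum_{j<k-2}1\{x_j\ne x_{j+1}\}.$$

For the family of all proper subsets, let $\Xi_0$ and $\Xi_1$ be the sets of vectors $x$ with even and odd sum, and put $\psi=(y-z)^+-1_{\Xi_1}(x)(y-z)$.

In both cases $\psi$ is a sum of functions of the faces and takes non-negative integer values. It equals $(y-z)^+$ for $x\in\Xi_0$ and $(z-y)^+$ for $x\in\Xi_1$. Let $Z=\{\psi=0\}$.

The closure of a finite log-linear model is compact, and its elements are determined by their marginals (Lauritzen 1996, Chapter 4). It contains $\zeta$, which is the limit of the laws proportional to $e^{-t\psi}$. Hence $\rho\to\zeta$ uniformly as $\delta\to0$, and so $\log\rho=O(1)$ on $Z$. Also $\rho(Z^c)\le\sum\psi\,(\rho-\zeta)=O(\delta)$. Here the constants may depend on $n$.

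In the contrast

$$\lambda(y,z)=\sum_{x\in\Xi_1}\log\rho(x,y,z)-\sum_{x\in\Xi_0}\log\rho(x,y,z),$$

every face containing both $y$ and $z$ cancels. So $\lambda$ is a function of $y$ plus a function of $z$, and

$$\lambda(n+1,0)=\sum_{i=0}^n\lambda(i+1,i)-\sum_{i=1}^n\lambda(i,i)\ge(n+1)|\Xi_0|\log(1/\delta)-O(1).$$

Since $\rho\le1$, some $x\in\Xi_0$ has $\rho(x,n+1,0)=O(\delta^{n+1})$. □

### 3.3. The global result

**Theorem 7 (Global variation independence).** *The mixed parametrization is variation independent on $\mathscr E_p$ if and only if $\Delta$ is decomposable. Otherwise it fails already for $r=p$ and some $q\in\mathscr E_p$ with $q\ge\frac12$.*

*Proof.* Let $\Delta$ be decomposable, and let $\theta$ satisfy (1) for $q$ and $r$. By Jensen's inequality, the tables of Proposition 3(b) satisfy (3) with $\tau=1/\theta$ and a common $b$. Proposition 5 bounds $\|v^n\|_p$, and Proposition 3(b) gives the required density.

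Now let $\Delta$ restrict to an obstruction on $W$, with $|W|=k$, and let $T_n,Z_n,\zeta_n$ be given by Proposition 6. Choose numbers $\epsilon_n$ decreasing sufficiently fast, with $\sum\epsilon_n\le\frac12$ and $\epsilon_n\le1/|T_n|$, and disjoint intervals $I_n$ of length $\epsilon_n^2$. Divide $Q_n=\{x:x_i\in I_n\text{ for }i\in W\}$ into congruent cells indexed by $T_n$, and regard $Z_n$ as a union of cells. Put

$$q=1-\sum_n\epsilon_n+\sum_n\epsilon_n\frac{1_{Z_n}}{\mu(Z_n)}.$$

Then $q\ge\frac12$. Each cell has measure at least $\epsilon_n^{2k+1}$, so $q\in\mathscr E_p$: in (1) take $\theta=1/(4k+2)$ and require $\sum\epsilon_n^{1/2}<\infty$.

Suppose that $(q,0)$ has a fit $\hat q\in\mathscr E_p$. By uniqueness, $\hat q$ is invariant under every measure-preserving bijection of one coordinate which preserves $q$. Using rotations of intervals, we see that $\hat q$ is constant on each cell of $Q_n$.

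For each two-element face $\{i,j\}\subset W$,

$$\mathrm P_{\hat q}(x_i\in I_n,\ x_j\notin I_n)=\mathrm P_q(x_i\in I_n,\ x_j\notin I_n)\le\epsilon_n^2.$$

The obstruction is connected. Hence the event that some, but not all, of the coordinates in $W$ lie in $I_n$ has $\hat q$-probability at most $k^2\epsilon_n^2$. It follows that $\mathrm P_{\hat q}(Q_n)=\epsilon_n+O(\epsilon_n^2)$, and that the conditional law of $\hat q$ on the cells of $Q_n$ has marginals within $C\epsilon_n$ of those of $\zeta_n$. These constants depend only on $k$.

By Proposition 6, some cell has $\hat q$-probability at most $(C\epsilon_n)^n$. Its measure is at least $\epsilon_n^{2k+1}$, which contradicts (2) for large $n$. □

For decomposable $\Delta$, therefore, $u_2$ maps every non-empty intersection of a Fréchet class with $\mathscr E_p$ one to one onto the same set, namely $(I-\Pi)\,\mathrm{dom}(K_p)^\circ$. This set is open and convex in $(I-\Pi)B_p$.

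## 4. Variation independence near the product density

The statements of Pistone and Rogantin (1999) are local, while the counterexample above lies far from $p$. The local problem has a different answer.

**Theorem 8 (Local variation independence).** *The mixed parametrization is variation independent on some neighbourhood of $p$ if and only if the link of every vertex of $\Delta$ is decomposable. In that case $\hat q\to p$ in the manifold as $q,r\to p$. Otherwise it fails for $r=p$ and densities $q$ arbitrarily near $p$.*

*Proof.* (a) *Sufficiency.* The links of all non-empty faces are decomposable. We first consider tables with

$$\|c\|_p\le\epsilon,\qquad\|\log q\|_p\le\epsilon,\tag{4}$$

and their fit $\hat q=e^{c+v}$.

Put $\Lambda^S_\tau(f)=\tau\log\mathrm E[e^{|f|/\tau}\mid x_S]$. This quantity is non-increasing in $\tau$, and it does not increase when $f$ is replaced by $f_G$ with $G\supset S$. Hölder's inequality gives

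$$\Lambda^S_{k\tau}(f_1+\dots+f_k)\le\Lambda^S_\tau(f_1)+\dots+\Lambda^S_\tau(f_k).\tag{5}$$

Let $C$ be a constant valid in Proposition 5 for $\theta=1$ and at most $d$ variables. Set $k=2^d+2$, $\Gamma=2^dkC$ and $\tau=\Gamma^{-d}/2$. Assume $\epsilon\le\tau$, and define

$$b_S=1+\sum_{G\subset S}\{\Lambda^G_\epsilon(c)+\Lambda^G_\epsilon(\log q)\},\qquad N=\max_{F\in\Delta}\Lambda_\tau(D_Fv).$$

We claim that $N\le1$ implies

$$\Lambda^S_{\Gamma^{|S|}\tau}(D_Fv)\le\Gamma^{|S|}b_S\qquad\text{for }S\subset F\in\Delta.\tag{6}$$

For $S=\emptyset$ this follows from $N\le1$. Let $S\ne\emptyset$, assume (6) for its proper subsets, and put $\kappa=\Gamma^{|S|-1}$. Fix $x_S$. As a function of the other variables, $\hat q/q_S=e^{c'+w}$ is the fit of $(q/q_S,c')$ for the link of $S$, where

$$w=\sum_{F\supset S}D_Fv,\qquad c'=c-\log q_S+\sum_{F\not\supset S}D_Fv.$$

If $F\not\supset S$, independence of the coordinates under $\mu$ and the induction hypothesis give

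$$\Lambda^S_{\kappa\tau}(D_Fv)=\Lambda^{S\cap F}_{\kappa\tau}(D_Fv)\le\kappa b_S.$$

The same bound holds for $c$, $\log q$ and $\log q_S$, the last because $|\log q_S|\le\Lambda^S_\epsilon(\log q)$. By (5), both $f=c'$ and $f=\log(q/q_S)$ satisfy $\Lambda^S_{k\kappa\tau}(f)\le k\kappa b_S$. As $k\kappa\tau\le\frac12$, this also implies the second condition in (3) with $\theta=1$.

Proposition 5 now gives $\Lambda^S_{Ck\kappa\tau}(w)\le Ck\kappa b_S$. For $F\supset S$ we have $D_Fv=\sum_{S\subset G\subset F}(-1)^{|F\setminus G|}w_G$, so one more application of (5) proves (6).

Taking $S=F$ in (6), and applying Hölder's inequality to the terms of $b_F$, we obtain

$$|D_Fv|\le\Gamma^db_F,\qquad\mathrm E\left[\exp\left(\frac{b_F-1}{2^{d+1}\epsilon}\right)\right]\le4.\tag{7}$$

Consider any sequence of tables satisfying (4) with $\epsilon\to0$ and $N\le1$. With $r=e^c/\mathrm E[e^c]$, the equality $\mathrm E_{\hat q}[v]=\mathrm E_q[v]$ gives

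$$K(\hat q,r)=K(q,r)-K(q,\hat q)\le K(q,r)\to0.$$

By Pinsker's inequality, $\hat q\to1$ in $L^1$, so $v\to0$ in probability. By (7), each fixed exponential moment of $D_Fv$ is eventually bounded. Hence $v$ and all its components tend to $0$ in $L^1$, and

$$\mathrm E[e^{a|D_Fv|}]\to1\quad\text{for every }a>0.\tag{8}$$

In particular there is $\epsilon_0>0$, independent of the partition, such that under (4) with $\epsilon\le\epsilon_0$ the number $N$ cannot lie in $(\frac12,1]$.

The pairs $(1-s+sq,\,sc)$, $0\le s\le1$, all satisfy (4). Along this path $N$ is continuous and starts at $0$. Therefore $N\le\frac12$ for all tables satisfying (4) with $\epsilon\le\epsilon_0$. For these tables $\|v\|_p$ is uniformly bounded, and by (8) the bound tends to $0$ with $\epsilon$. Jensen's inequality shows that dyadic averaging of $q$ and $c$ preserves (4). Proposition 3(b) now gives both variation independence and the continuity at $p$.

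(b) *Necessity.* Suppose that the link of the vertex $\{i\}$ restricts to an obstruction on $W$. Take $T_n,Z_n$ from Proposition 6, and choose $\delta_n\le2^{-n}|T_n|^{-2}$ small enough for that proposition. Divide $[0,1]^W$ into congruent cells indexed by $T_n$. Let

$$q^{(n)}=\delta_n+(1-\delta_n)1_{Z_n}/\mu(Z_n),$$

and let $\hat q^{(n)}$ be the fit of $(q^{(n)},0)$ for the obstruction. It gives probability at most $\delta_n^n$ to some cell. From $\mathrm E[q^{(n)}\log\hat q^{(n)}]=K(\hat q^{(n)},p)\ge0$ and $\hat q^{(n)}\le|T_n|$ we also get

$$|\log\hat q^{(n)}|\le|T_n|^2/\delta_n.\tag{9}$$

Fix $R\ge3$ and disjoint intervals $I_n$ of length $\delta_n^R$. Choose a map $s:[0,1]\to[0,1)^W$ which is uniformly distributed conditionally on each $I_n$. With addition modulo $1$, put

$$q(x)=q^{(n)}(x_W+s(x_i)),\qquad\hat q(x)=\hat q^{(n)}(x_W+s(x_i))\qquad(x_i\in I_n),$$

and put $q=\hat q=1$ elsewhere.

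On faces containing $i$, the marginals of $q$ and $\hat q$ agree by construction. On the other faces both equal $1$, because of the uniform shift. By (9), the components of $\log\hat q$ are $(q\cdot\mu)$-integrable. So $\hat q$ is the fit of $(q,0)$.

For each $n$, some event has measure at least $\delta_n^{R+1}$ and $\hat q$-probability at most $\delta_n^n$. By (2), $\hat q\notin\mathscr E_p$. On the other hand $\delta_n\le q^{(n)}\le1/\delta_n$, so

$$\mathrm E[\cosh\{(R-1)\log q\}]\le1+\sum_n\delta_n\le2.$$

Thus $\|\log q\|_p\le1/(R-1)$, and $R$ is arbitrary. □

## 5. Bounded densities

In both counterexamples so far, $\log q$ is unbounded. We now construct examples in which it is bounded. They contain a sequence of rare sets, each of which forces the logarithm of the fit to be larger by a constant factor on the next. The marginals stay under control if each set has a small conditional probability given all but one of its coordinates. Progression-free sets allow this with only a slow decrease in measure.

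### 5.1. Progression-free sets

Fix $m\ge3$ and put $\nu=\lceil\log_2m\rceil$. For $N\ge2$ there is a subset of $\{1,\dots,N\}$ with no non-constant arithmetic progression of length $m$ and with at least

$$N\exp\{-C_m(\log N)^{1/\nu}\}\tag{10}$$

elements (Behrend 1946; Rankin 1961; see O'Bryant 2011, Corollary 1). We encode such sets by linear forms, following Ruzsa and Szemerédi (1978) and Frankl and Rödl (2002).

Fix a prime $\ell>m$ and $0<\epsilon\le1/12$. Let $\mathbb Z_\ell$ denote the $\ell$-adic integers with Haar probability. Put $H_0=\mathbb Z_\ell^m$ and $h_0=1$. For $k\ge1$ define successively:

- $N_k$, the least power of $\ell$ with $1/N_k\le\epsilon h_{k-1}$;
- $A_k$, a largest subset of $\{1,\dots,\lfloor N_k/2\rfloor\}$ with no non-constant progression of length $m$;
- $h_k=|A_k|/N_k^2$.

Then $h_k\le1/N_k\le\epsilon^k$. By (10), $\log N_{k+1}\le\log N_k+C(\log N_k)^{1/\nu}$, and hence

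$$\log(1/h_k)=O(k^{\nu/(\nu-1)}).\tag{11}$$

For $x\in\mathbb Z_\ell^m$ put

$$s_k(x)=\sum_{j=1}^m1\Big\{\sum_{i=1}^m(j-i)x_i-jN_k/\ell\in A_k \pmod{N_k}\Big\},\qquad H_k=\{s_k=m\}.$$

The $j$th summand does not involve $x_j$. The $m$ residues form a progression with difference $\sum x_i-N_k/\ell$. A progression modulo $N_k$ in $A_k$ is an integer progression, because sums of two elements of $A_k$ are smaller than $N_k$. Therefore

$$H_k=\Big\{\sum x_i\equiv N_k/\ell,\quad-\sum ix_i\in A_k\pmod{N_k}\Big\}.$$

The first condition makes the sets $H_k$, $k\ge1$, pairwise disjoint. Given any one coordinate, the pair $(\sum x_i,\sum ix_i)$ is uniform modulo $N_k$. So, for $k\ge1$,

$$\mathrm P(H_k\mid x_i)=h_k,\qquad\mathrm P(H_k\mid x_i,\ i\ne j)\le1/N_k\le\epsilon h_{k-1}.\tag{12}$$

### 5.2. A density with bounded interaction

Take $4m$ independent variables, each uniform on $\mathbb Z_\ell\times\mathbb Z/m\mathbb Z$, and write $\mu$ again for their joint law. Arrange them in four groups of size $m$, indexed modulo $4$. Group $k$ is written $(x^k,y^k)$, with $x^k\in\mathbb Z_\ell^m$ and $y^k\in(\mathbb Z/m\mathbb Z)^m$.

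Let $\Delta_m$ be the hierarchical family whose maximal faces consist, for some $\rho$, of the whole of group $\rho$, all but one variable of group $\rho+1$, and one variable of group $\rho-1$.

**Proposition 9.** *For $\Delta_m$ there are a density $q$ with $\frac12\le q\le2$ and a variable $c=L1_\Omega$, where $L>0$ and $\Omega$ is a finite disjoint union of product sets, such that $(q,c)$ has a fit $\hat q$ satisfying*

$$\mu(\log\hat q<-t)\ge\exp\{-C(\log t)^{\nu/(\nu-1)}\}\quad\text{for all large }t.\tag{13}$$

*Proof.* (a) *Construction.* Let $Y$ be the set of constant vectors in $(\mathbb Z/m\mathbb Z)^m$, let $y^*=(1,\dots,m)$, and let $n_a(y)=\#\{i:y_i=i+a\}$. For $0\le s\le m$ put

$$w(y,s)=1+3\{(m-1-s)\,n_0(y)+s\,n_1(y)\}.$$

Direct substitution gives

$$\begin{aligned}w(y,s)&=3m-2\quad(y\in Y),& w(y,s)&\ge1\quad(s\le m-1),\\ w(y^*,m)&=-(3m-1),& w(y,m)&\ge-(3m-4)\quad(y\ne y^*).\end{aligned}\tag{14}$$

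Put $\omega_k=m^{1-2m}h_k$. Starting from a large $L_1$, define

$$(3m-2)L_{k+1}=(3m-1)L_k+\log\omega_k.\tag{15}$$

Let $\lambda=(3m-1)/(3m-2)$. By (11), $\sum\lambda^{-k}|\log\omega_k|<\infty$. So we may choose $L_1\ge\log(1/\epsilon)$ such that $(L_k)$ is increasing and $\frac12L_1\lambda^{k-1}\le L_k\le L_1\lambda^{k-1}$. Define

$$\Phi_k=L_k\,1_{H_k}(x^k)\;w\big(y^{k-1},\,1_Y(y^k)\,s_{k+1}(x^{k+1})\big),\qquad k\ge1,$$

$$\Omega_k=\{y^{k-1}=y^*,\ x^k\in H_k,\ y^k\in Y,\ x^{k+1}\in H_{k+1}\},\qquad k\ge0,$$

$$c=\{(3m-2)L_1-\log\omega_0\}1_{\Omega_0},\qquad f=\exp\Big(c-\sum_{k\ge1}\Phi_k\Big).$$

The function $w$ is affine in $s$ and additive in the coordinates of $y$. Hence each $\Phi_k$ is a sum of functions of faces. As $\sum L_kh_k<\infty$, we have $\sum\Phi_k\in V$. The event $\Omega_0$ depends on finitely many residues, so $c$ has the stated form.

(b) *Pointwise description of $f$.* Call an index $k\ge1$ *active* if $x^k\in H_k$. Each residue class $\sigma$ modulo $4$ contains at most one active index; let $\chi_\sigma$ be the indicator that it contains one. Call an active index $k$ *free* if neither $\Omega_{k-1}$ nor $\Omega_k$ occurs.

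Distinct events $\Omega_k,\Omega_{k'}$ are disjoint unless $k'\equiv k+2\pmod 4$. This follows from the disjointness of the sets $H_k$, $k\geq1$, and from $y^*\notin Y$. By (14) and (15), $\Phi_k+\Phi_{k+1}=\log\omega_k$ on $\Omega_k$ for $k\ge1$, and $\Phi_1-c=\log\omega_0$ on $\Omega_0$. Consequently

$$f=e^{-R}\prod_{k:\ \Omega_k\text{ occurs}}\omega_k^{-1},\qquad R=\sum_{k\text{ free}}\Phi_k\ \ge\ \sum_{k\text{ free}}L_k.\tag{16}$$

To check the inequality, let $k$ be free with $\Phi_k<L_k$. By (14), $y^k\in Y$ and $k+1$ is active. Since $\Omega_k$ fails, $y^{k-1}\ne y^*$. Since $y^k\in Y$, the event $\Omega_{k+1}$ fails too. So $k+1$ is free, $\Phi_{k+1}=(3m-2)L_{k+1}$, and

$$\Phi_k+\Phi_{k+1}\ge(3m-2)L_{k+1}-(3m-4)L_k\ge L_k+L_{k+1}.$$

These pairs of indices are disjoint, because $\Phi_{k+1}\ge L_{k+1}$. This proves (16).

(c) *The marginals.* Let $F$ be a maximal face containing group $\rho$. We show that $f_F=1+O(\epsilon)$ uniformly, with a constant depending only on $m$. Put

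$$\beta_\sigma=\sum_{k\equiv\sigma}\omega_k^{-1}1_{\Omega_k},\qquad\alpha_\sigma=\sum_{k\equiv\sigma}h_k^{-1}1_{H_k}(x^\sigma)1_{H_{k+1}}(x^{\sigma+1}),$$

with sums over $k\ge0$, so that $\beta_\sigma\le m^{2m-1}\alpha_\sigma$. By (16),

$$f\le1-\chi_\rho+\epsilon+\sum_\sigma\beta_\sigma+\beta_0\beta_2+\beta_1\beta_3.$$

Condition on the variables in $F$. None of group $\rho-2$ is observed, and only one of group $\rho-1$. For $k\equiv\rho-1$, the conditional probability of $\Omega_k$ is therefore

$$m^{-m}\,h_k\,m^{1-m}\,1_{H_{k+1}}(x^\rho)=\omega_k1_{H_{k+1}}(x^\rho).\tag{17}$$

Hence $(\beta_{\rho-1})_F=\chi_\rho$, and likewise $(\alpha_{\rho-1})_F=\chi_\rho$.

If $\sigma\not\equiv\rho-1$, group $\sigma+1$ is not completely observed. Then (12) and $\sum_{k\ge0}1_{H_k}\le2$ give $(\alpha_\sigma)_F\le2\epsilon$. The variables $\alpha_\sigma$ and $\alpha_{\sigma+2}$ involve different groups, so they are conditionally independent. These facts give $f_F\le1+O(\epsilon)$.

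For the lower bound, (12) gives $(\chi_\sigma)_F\le\sum_k1/N_k\le2\epsilon$ for $\sigma\not\equiv\rho$. If $\chi_\rho=0$, then with conditional probability at least $1-6\epsilon$ no index is active, and in that event $f=1$. If instead $k+1\equiv\rho$ is active, condition also on $\Omega_k$. With probability at least $1-6\epsilon$, no index other than $k$ and $k+1$ is active, and in that event $f=\omega_k^{-1}$. Using (17), we get $f_F\ge1-6\epsilon$ in both cases.

Put $\hat q=f/\mathrm E[f]$ and $q=\Pi\hat q$. If $\epsilon$ is small enough in terms of $m$, then $\frac12\le q\le2$ and $\mathrm E[f]\ge\frac12$. The density $\hat q$ is the fit of $(q,c)$.

(d) *The tail.* For $k\ge2$, the event that $k$ is the only active index has measure at least $h_k/2$. On this event $\hat q\le2e^{-L_k}$, by (16). Since $L_k$ grows geometrically, (13) follows from (11). □

### 5.3. Transformation of the sample space

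Three changes of sample space remove the interaction $c$, bring $q$ near $p$, and replace $\Delta_m$ by a standard family.

**Theorem 10 (Fits of bounded densities).** *For every $\gamma>1$ there is $d_0$ with the following property. Let $d\ge d_0$ and let $\Delta$ be the family of all proper subsets of $\{1,\dots,d\}$. Every neighbourhood of $p$ in the exponential manifold contains a density $q$, bounded away from $0$ and $\infty$, such that $(q,0)$ has a fit $\hat q$ and*

$$\mu(\log\hat q<-t)\ge\exp\{-(\log t)^\gamma\}\quad\text{for all large }t.$$

*In particular $\mathrm E[\exp(a|\log\hat q|^\alpha)]=\infty$ for all $a,\alpha>0$, and $\hat q\notin\mathscr E_p$.*

*Proof.* Choose $m$ with $\nu/(\nu-1)<\gamma$, and start from Proposition 9. Write $\xi_1,\dots,\xi_n$ for its $n=4m$ variables.

(a) *Removal of the interaction.* We generate $c$ by weakly coupled hidden variables, in the manner of a restricted Boltzmann machine (Le Roux and Bengio 2008). Choose a small $a>0$ such that $L/\log(1+a^n)$ is an integer. Then

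$$c=\sum_{j=1}^J\log(1+a^n1_{Q^j})$$

for a finite list, with repetitions, of product sets $Q^j=\prod_iQ^j_i$.

For each $j$ add an independent variable $z^j$, uniform on the vectors in $\{-1,1\}^n$ with product $1$, and put

$$\kappa_j=\frac{\prod_i\{1+az^j_i1_{Q^j_i}(\xi_i)\}}{1+a^n1_{Q^j}(\xi)}.$$

Expansion of the numerator shows that $\kappa_j$ has mean $1$ in $z^j$. Enlarge $\Delta_m$ by the faces $\{z^j,\xi_i\}$ and their subsets. With $\Pi$ still denoting the projection for $\Delta_m$, acting on $\xi$, define

$$\hat q'=\hat q\prod_j\kappa_j,\qquad q'=q\prod_j\frac{\Pi(\hat q\kappa_j)}{q}.$$

The denominators of the $\kappa_j$ cancel $e^c$, so $\log\hat q'$ is a sum of integrable functions of faces. The $\Delta_m$-marginals of $\hat q$ are at most $2$. Hence, for small $a$,

$$|\Pi(\hat q\kappa_j)-q|\le2\cdot3^n\|\kappa_j-1\|_\infty\le\tfrac14,$$

and $\log q'$ is bounded.

In both products the $j$th factor has mean $1$ in $z^j$. So the marginals of $\hat q'$ and $q'$ on $(\xi,z^j)$ are $\hat q\kappa_j$ and $\Pi(\hat q\kappa_j)$. These have the same marginals on $(\xi_F,z^j)$ for every $F\in\Delta_m$. Thus $\hat q'$ is the fit of $(q',0)$ for the enlarged family.

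(b) *Localization.* Add a uniform variable $s\in[0,1]$ to every maximal face, and replace both densities by $1$ on $\{s>\delta\}$. This gives a density $q''$ and the fit $\hat q''$ of $(q'',0)$. The variable $\log q''$ is bounded uniformly in $\delta$ and vanishes outside a set of measure $\delta$. Hence its norm in the Cramér class tends to $0$ with $\delta$.

(c) *Change of family.* By composing with measure-preserving maps, we may assume that every variable is uniform on the circle $\mathbb T$. List the maximal faces, followed by one or more copies of the empty face, as $F_1,\dots,F_d$. This is possible for all $d\ge d_0$, where $d_0$ does not depend on $\delta$.

Let $X_j$ be the subgroup of the torus on which the coordinates in $F_j$ vanish. It is atomless, because $F_j$ is a proper subset of the variables. Define

$$\varphi(x_1,\dots,x_d)=x_1+\dots+x_d,\qquad x_j\in X_j.$$

This map preserves Haar probability, because $X_d$ is the whole torus. The $F_j$-coordinates of $\varphi$ do not depend on $x_j$, and $\int g\circ\varphi\,\mathrm dx_j=g_{F_j}\circ\varphi$ for integrable $g$. Therefore $\hat q''\circ\varphi$ is the fit of $(q''\circ\varphi,0)$ for the family of all proper subsets of $\{1,\dots,d\}$. Finally, identify each $X_j$ with $[0,1]$.

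Step (a) changes the logarithm of the fit by a bounded variable. Step (b) multiplies its tail probabilities by $\delta$, and step (c) preserves all distributions. So (13) persists with another constant, and the choice of $m$ gives the result. □

Hence, for this family, replacing the Cramér class by an Orlicz class of stretched exponential type would not restore variation independence, even for bounded data. We have not tried to minimize $d_0$.

### 5.4. An example

Consider the family of all proper subsets of $\{1,\dots,d\}$, for which $u_2$ is the $d$-factor interaction. The link of a vertex is the same family in $d-1$ variables, and the family is decomposable only for $d\le2$. Theorems 7, 8 and 10 give the following.

| Number of variables | Variation independence |
|---|---|
| $d=2$ | holds on all of $\mathscr E_p$ |
| $d=3$ | holds near $p$, but not on $\mathscr E_p$ |
| $d\ge4$ | fails on every neighbourhood of $p$ |
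| $d$ large | fails on every neighbourhood of $p$, even with $r=p$ and $\log q$ bounded |

The first line is the setting of Proposition 37 of Pistone and Rogantin (1999). The behaviour in the second line is shared by every model of pairwise interactions whose graph contains a cycle, since its vertex links consist of isolated vertices.
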